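Claude

*Autonomous unpublished manuscript*

# Ask Thy Elders: When Does Costly Conversation Eradicate Wrong Herds?

Individuals choose among finitely many projects in sequence. Each sees all past actions and outcomes and has a bounded private signal. Before seeing that signal, he may pay a privately known, positive cost to learn everything that one predecessor knows. We determine when all but finitely many individuals choose correctly. If everyone stays within reach of infinitely many successors, this happens exactly when costs are not bounded away from zero. If the chance of being within reach decays summably with age, it happens exactly when the cost distribution $F(c)$ is not $O(c^\beta)$ at zero for any $\beta>0$, so every bounded cost density fails. The results hold in every equilibrium. They assume that outcomes alone cannot expose every wrong choice, that payoffs and signals meet nondegeneracy conditions, and that free conversations have a positive but arbitrarily small total probability. The last assumption can be dropped in a standard two-state example with a continuum of signals. There, with uniform costs, the option of talking to a random predecessor eradicates wrong herds, while the option of talking to the immediate predecessor does not.

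> Ask thy father, and he will shew thee; thy elders, and they will tell thee.
>
> —Deuteronomy 32:7

## 1 Introduction

Rational individuals who watch one another can settle forever on a bad choice (Banerjee (1992), Bikhchandani, Hirshleifer and Welch (1992)). With finitely many actions, bounded private signals are enough to create this risk (Smith and Sørensen (2000)). A natural objection is that people also talk. One conversation can convey a great deal, since the speaker passes on what he has heard from others.

Cao and Hirshleifer (2002) answer this objection by identifying a conversational externality. In their model an individual can pay a fixed cost to learn all that his immediate predecessor knows. He ignores the value of this knowledge to those who may later consult him. However small the cost, talk eventually stops and wrong herds survive.[^1]

A fixed cost, though, must eventually exceed the value of any further information. In a large population some people can talk almost for nothing, and people have more than one possible partner. This paper asks which distributions of costs, and which patterns of access, allow self-interested conversation to bring society to the right choice.

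The literature on costly information suggests an answer. When individuals can buy experiments or search among alternatives, learning is complete essentially when decision-changing information is available at arbitrarily low cost (Mueller-Frank and Pai (2016), Ali (2018); see also Burguet and Vives (2000)). In those models the supply of information is exogenous. In conversation, one can buy only what others have already acquired. Challenging a long herd takes a long chain of conversations, each paid for by someone who is nearly sure that he will conform.

We find that the answer turns on how long people remain available. Call a network *lasting* if each individual is within reach of infinitely many successors. Call it *fading* if the chance of being within reach decays summably with age. Our two main results are as follows.

* In a lasting network, society almost surely settles on the best project if and only if the cost distribution satisfies $F(c)>0$ for all $c>0$.
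* In a fading network, it does so if and only if there is no $\beta>0$ for which $F(c)=O(c^\beta)$ as $c\to0$.

Together they classify all networks in which the chance of access depends only on the time between two individuals. They hold in every equilibrium and for every full-support prior, and they allow many states, many projects and publicly observed payoffs. In every case, expected spending on conversation, summed over all of history, is at most the stake in one person's decision.

The results rest on three kinds of assumption. Payoffs and signals must be nondegenerate; the positive halves exclude, for example, exactly symmetric binary signals. For the negative halves, observed payoffs must be unable to expose some wrong choice. For the positive halves, each individual must have some chance of talking to his immediate predecessor for free. These chances may have an arbitrarily small sum, and they can be dropped in a leading special case.

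Earlier work on costly observation, such as Kultti and Miettinen (2006) and Song (2015), has individuals pay to see predecessors' actions. Song also lets an observation reveal the actions that the predecessor saw. Here all actions are public, and what is bought is the evidence behind them. Schoenebeck, Su and Subramanian (2018) obtain learning from suitably designed one-bit questions to the immediate predecessor. Their questions are free, and individuals who gain nothing from asking follow a designer's plan. Peres, Rácz, Sly and Stuhl (2017) obtain learning from a continuing stream of individuals who disregard history. In our model everyone chooses a project optimally, and all but finitely many conversations are bought for private gain.

The distinction between lasting and fading networks also differs from the expanding observations condition of Acemoglu, Dahleh, Lobel and Ozdaglar (2011). That condition treats the immediate predecessor and a random predecessor alike. Here they can lead to opposite outcomes.

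Section 2 gives an example. Section 3 presents the model. Sections 4 and 5 treat lasting and fading networks, and Section 6 concludes. Proofs are in the Appendix.

[^1]: A later version is Cao, Han and Hirshleifer (2011). Bikhchandani, Hirshleifer, Tamuz and Welch (2024) survey the field.

## 2 Whom One Can Ask: A Definition and an Illustrative Example

We use the efficiency standard of Cao and Hirshleifer.

**Definition:** *An equilibrium is* **long-run efficient** *if, with probability one, all but finitely many individuals choose the project that is best in the true state.*

Consider two equally likely states and two projects. The project that matches the state pays 1 and the other pays 0. Actions are public and payoffs are not. The belief induced by a private signal is uniformly distributed on $[1/3,2/3]$.

Each individual meets one predecessor, whose place in the sequence he knows. He draws a cost uniformly from $(0,\epsilon]$ and may pay it to learn everything that person knows. He then sees his signal and acts. Meetings and conversations are private.

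**Result 1** *In the example, fix any $\epsilon>0$. If each individual meets his immediate predecessor, no equilibrium is long-run efficient. If each meets a predecessor drawn uniformly at random, every equilibrium is long-run efficient.*

The first arrangement looks better, since it would pool every signal if talk were free. But suppose that during a herd Individual $n$ talks with probability $q_n$. He then spends at least $\epsilon q_n^2/2$ on average. Total spending is finite, so $\sum q_n^2<\infty$, and hence $\sum q_nq_{n+1}<\infty$. Eventually two consecutive individuals never both talk, and nobody knows more than two signals.

Under random meeting, Individual $j$ is met infinitely often, because $\sum_{n>j}1/(n-1)=\infty$. If there is any enduring chance that he knows something decisive, someone with a low enough cost will ask him. We will show that a lasting wrong herd would always contain such a person.

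## 3 A Model with Costly Conversation and Observed Payoffs

### 3.1 The Economic Setting

There are finite sets $\Theta$ of states and $A$ of projects, each with at least two elements. The prior $\mu$ has full support. Project $a$ has expected payoff $u(a,\theta)\in[0,1]$ in state $\theta$.

Individuals $n=1,2,\ldots$ act in order. After $n$ chooses $a_n$, everyone sees this choice and an outcome $y_n$. The outcome is drawn independently from a full-support distribution $g(\cdot|a_n,\theta)$ on a finite set. It may be the realized payoff, a noisy report of it, or pure noise. The public history facing $n$ is $h_n=(a_1,y_1,\ldots,a_{n-1},y_{n-1})$.

Private signals are i.i.d. given the state. We identify a signal with its vector of likelihoods $x=(x(\theta))_{\theta\in\Theta}$, scaled to sum to one. Its distribution in state $\theta$ is then $x(\theta)\nu(dx)$, for a finite measure $\nu$ on the simplex. Let $X$ be the support of $\nu$.

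Individual $n$ privately draws a *circle* $S_n\subseteq\{1,\ldots,n-1\}$ and a cost $c_n$ with distribution function $F$, where $F(0)=0$. Knowing these and $h_n$, he either stays silent or pays $c_n$ to talk to one member of $S_n$. Talking reveals all that the partner knows, including what the partner heard. He then sees $x_n$ and chooses a project. He maximizes expected payoff net of cost. Conversations are not publicly observed.

With probability $\tau_n$, Individual $n\ge2$ is *gregarious*: he talks to $n-1$ for free, whatever his circle, and then chooses a project optimally. Except in Section 5.2, we assume
$$\tau_n>0\ \text{ for all } n\ge 2,\qquad \sum_n\tau_n<\infty .$$
Only finitely many individuals are gregarious, and the chance that there are any can be as small as we like.[^2] Circles, costs and gregariousness are independent of each other, across individuals, and of the state and signals.

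An equilibrium is a strategy profile, possibly mixed, in which everyone acts optimally given Bayes' rule. One exists by recursion, since no one's payoff depends on later behavior. We impose no tie-breaking rule.

**Assumption 1: Regularity** *(i) $u(a,\theta)\ne u(a',\theta)$ whenever $a\neq a'$. (ii) Signals are bounded: for some $\kappa>0$, $x(\theta)\ge\kappa$ for all $x\in X$ and all $\theta$. (iii) The signal distributions of the different states are linearly independent.*

With two states, (iii) says only that signals are informative.

**Assumption 2: No exact cancellation** *At least one of the following holds.*

*(a) The measure $\nu$ has a density with respect to Lebesgue measure on the simplex.*

*(b) There are two projects, and no outcome distribution of a project is shared by more than two states. For each ordered pair $\theta\neq\theta'$ sharing one, the values of $\log[x(\theta)/x(\theta')]$ on $X$ are not all integer multiples of their minimum.*

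Case (b) covers the four-state model with observed payoffs in Section 3 of Cao and Hirshleifer (2002). The proviso is that, for each binary signal, neither log-likelihood ratio is an integer multiple of the other.

**Assumption 3: Outcomes alone do not suffice** *Some project is best in a state $\theta$, is not best in a state $\theta'$, and has the same outcome distribution in both.*

This holds, for instance, when the ranking of a project depends on the quality of an alternative about which its own outcomes say nothing.

[^2]: Some such seed is needed in general. If outcomes are uninformative and the prior outweighs any two signals, then without it nobody ever pays to talk. As in Kreps and Wilson (1982), the unusual type matters because it is possible, whether or not it appears. The word "gregarious" comes from the closing remarks of Cao and Hirshleifer (2002).

### 3.2 Implications for Every Network

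**Proposition 1** *If Assumption 1 holds, then in every equilibrium: (i) expected total spending on conversation is at most 1; (ii) with probability one, all but finitely many individuals choose the same project; and (iii) if Assumption 3 holds and $F(c)=0$ for some $c>0$, the equilibrium is not long-run efficient.*

Part (i) applies the improvement principle of Banerjee and Fudenberg (2004). An individual can copy his predecessor for free, so he pays no more than the amount by which he expects to do better. These improvements sum to at most 1. Part (iii) extends the fixed-cost inefficiency found by Cao and Hirshleifer to all networks.

## 4 Lasting Networks

Let $\pi_{nj}=\Pr(j\in S_n)$.

**Definition:** *The network is* **lasting** *if $\sum_{n>j}\pi_{nj}=\infty$ for every $j$.*

Free choice among all predecessors is lasting. So is a single uniformly random meeting.

**Proposition 2** *Suppose that Assumptions 1–3 hold and the network is lasting. If $F(c)>0$ for all $c>0$, every equilibrium is long-run efficient. Otherwise, none is.*

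Low costs can be extremely rare, and each person has at most one conversation. The first conclusion does not use Assumption 3.

To see the idea, suppose that a wrong herd can last forever. The public evidence in its favor is then bounded, so some finite number of signals would outweigh it. It follows that chains of hearsay among late individuals have some greatest recurring length.

Consider the last person in a chain of that length. He is unlikely ever to be consulted, since otherwise longer chains would recur. Yet there is a small chance that the chain leading to him began further back than usual, and carried evidence just short of what would overturn the herd. In that event he conforms, and so in all likelihood does everyone else. The continuing herd therefore never rules the event out.

Talking to this one person thus has a value that stays bounded away from zero forever. Infinitely many successors can reach him, and a fixed fraction of them have costs below that value. Expected spending would be infinite, contradicting Proposition 1.

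The hard step is to show that others do conform. Someone who hears part of an unusual chain may suspect that others have heard more of it, which changes what he infers from their conformity. Such suspicions could spread from person to person, much as in Rubinstein (1989). Lemmas 5 and 6 construct a chain along which they do not.

## 5 Fading Networks

### 5.1 The Exact Condition on Costs

**Definition:** *The network is* **fading** *if $\pi_{nj}\le\phi(n-j)$ for some $\phi$ with $\sum_d\phi(d)<\infty$, and $\liminf_n\Pr(S_n\ne\emptyset)>0$.*

Examples are the immediate predecessor, free choice among a fixed number of recent predecessors, and meetings at a random lag with a fixed distribution.

**Proposition 3** *Suppose that Assumptions 1–3 hold and the network is fading. If*
$$\limsup_{c\downarrow0}\frac{F(c)}{c^\beta}=\infty\quad\text{for every }\beta>0,\tag{1}$$
*then every equilibrium is long-run efficient. Otherwise, none is.*

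The first conclusion does not use Assumption 3, and the second does not use Assumption 2. Condition (1) holds if $F(c)=1/\log(1/c)$ near zero. It fails for every bounded density and for every gamma or beta distribution.

Intuitively, only recent chains can now be consulted. Suppose that a fraction $q$ of people talk, and that a useful chain needs $m$ conversations. Asking is then worth roughly $q^m$, so the fraction who ask is roughly $F(q^m)$. Talk sustains itself only if this keeps up with $q$. As the herd gains credibility $m$ grows, and $F$ must eventually exceed every power.

Propositions 2 and 3 give a complete classification of stationary networks.

**Corollary** *Suppose that Assumptions 1–3 hold and $\pi_{nj}=\phi(n-j)$, where $\phi$ is not identically zero. An equilibrium is long-run efficient if and only if either*

*(i) $\sum_d\phi(d)=\infty$ and $F(c)>0$ for all $c>0$; or*

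*(ii) $\sum_d\phi(d)<\infty$ and (1) holds.*

### 5.2 No Gregarious Individuals

In the standard herding model, weak signals can do the work of gregarious individuals.

**Proposition 4** *Suppose that Assumption 1 holds, that there are two states and two projects, and that outcomes are uninformative. Suppose that the support of the private log-likelihood ratio is an interval, that each project is strictly optimal for Individual 1 with positive probability, and that $\Pr(S_n=\{n-1\})>0$ for all $n\geq2$. Then the conclusions of Propositions 2 and 3 hold with $\tau_n=0$ for all $n$.*

Result 1 is a special case.

## 6 Conclusion

Whether costly conversation eradicates wrong herds depends on how long its participants remain available. Under our assumptions, when everyone stays within reach, any supply of arbitrarily low costs overcomes the conversational externality, at a finite total expense. When people fade from reach, ordinary cost distributions do not, even though some individuals can talk almost for free.

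This suggests a role for institutions that keep past decisionmakers accessible, such as alumni networks and professional directories. A conversation that seems to lead nowhere can still be built upon, provided that the listener can be found much later.

Our results concern the eventual choice and give no bound on how long it takes to reach. We have also assumed that reports are truthful and that the decision to talk comes before the private signal. We leave open the speed of learning, the reverse timing, and nonstationary networks that are neither lasting nor fading.

## Appendix

Fix an equilibrium throughout.

**Proof of Proposition 1, (i) and (ii):** Let $\bar u_n=E[u(a_n,\theta)]$. Individual $n$ can copy $a_{n-1}$ without paying, so his expected spending is at most $\bar u_n-\bar u_{n-1}$. Summing gives (i).

For a belief $p$, define
$$V(p)=\max_a\sum_\theta p(\theta)u(a,\theta),\qquad V^+(p)=\int\max_a\sum_\theta p(\theta)x(\theta)u(a,\theta)\,\nu(dx).$$
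Both are continuous, and $V^+\ge V$. Let $\mu_n$ and $\mu_n'$ be the public beliefs given $h_n$ and given $(h_n,a_n)$. By martingale convergence they have a common limit $\mu_\infty$.

By iterated expectations, $a_n$ is optimal at $\mu'_n$. Since $n$ could rely on $h_n$ and $x_n$ alone, $E[V(\mu_n')]=\bar u_n\ge E[V^+(\mu_n)]$. Taking limits, $V(\mu_\infty)=V^+(\mu_\infty)$ almost surely.

If $a\ne a'$ are both chosen infinitely often, both are optimal at $\mu_\infty$. Because $V=V^+$ there, both remain optimal after almost every signal. Hence
$$\sum_\theta\mu_\infty(\theta)x(\theta)[u(a,\theta)-u(a',\theta)]=0\quad\text{for $\nu$-almost every }x.$$
This contradicts parts (i) and (iii) of Assumption 1. $\|$

### A.1 Herds and the Length of Hearsay

A *script* is an infinite sequence $(a_1,y_1,a_2,\ldots)$ in which $a_n$ equals some fixed $a^*$ from a date $n_0$ onward. Given a script, let each individual $n$ play his equilibrium strategy as though the public history were the script's $h_n$. Dates $N$ below are always larger than $n_0$.

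Write $\omega_n=(x_n,z_n)$, where $z_n$ lists $n$'s circle, cost, gregariousness and randomizing devices. Let $P_\theta$ be the product law of $(\omega_n)$ in state $\theta$. We write $P$ for events that do not involve signals. We use the following notation.

* The *link* $L_n$ is the person to whom $n$ talks, with $L_n=0$ if he is silent. It is a function of $z_n$, so links are independent of one another and of signals.
* The *chain* $C_n$ consists of $n,L_n,L_{L_n},\ldots$, back to the first silent individual. We list it in increasing order. Beyond the public history, $n$ knows $I_n=(\omega_k)_{k\in C_n}$.
* Individual $n$ *deviates* if his choice differs from the script. $H_n$ is the event that nobody before $n$ deviates, and $H=\bigcap_nH_n$. The event $H_n$ depends only on $\omega_1,\ldots,\omega_{n-1}$.
* $e_n$ is $n$'s expected spending at $h_n$. It does not depend on the state.
* $w_n$ is the probability vector proportional to $\mu(\theta)\prod_{k<n}g(y_k|a_k,\theta)$.

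In the actual game, $h_n$ has probability $P_\theta(H_n)\prod_{k<n}g(y_k|a_k,\theta)$ in state $\theta$. Individual $n$'s posterior at $h_n$ is therefore proportional to
$$w_n(\theta)\,P_\theta(H_n\mid I_n)\prod_{k\in C_n}x_k(\theta).\tag{2}$$
The event $\{C_n=C\}$ depends only on $(\omega_k)_{k\in C}$. So conditioning on $I_n$ leaves the law of all other coordinates unchanged.

Call a script a *$\theta$-herd on $a^*$* if three conditions hold: $P_\theta(H)>0$; $\sum_ne_n<\infty$; and $w_n$ converges to a limit $w$ whose support is $\{\theta':g(\cdot|a^*,\theta')=g(\cdot|a^*,\theta)\}$. Every $h_n$ in a $\theta$-herd has positive probability, so behavior there is optimal.

**Lemma 1** *Suppose that in state $\theta$ choices settle on $a^*$ with positive probability. Then a $\theta$-herd on $a^*$ exists. Suppose also that $g(\cdot|a^*,\theta')=g(\cdot|a^*,\theta)$ and that $P_{\theta'}(H)>0$ for every $\theta$-herd on $a^*$. Then choices settle on $a^*$ with positive probability in state $\theta'$.*

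**Proof:** There are countably many finite histories. So some $h_{n_0}$ is followed by $a^*$ forever with positive probability in state $\theta$. Extend it to a random script by drawing $y_{n_0},y_{n_0+1},\ldots$ independently from $g(\cdot|a^*,\theta)$, with expectation $E_y$. The probability just mentioned is a positive multiple of $E_y[P_\theta(H)]$.

By Proposition 1(i), $E_y[\sum_nP_\theta(H_n)e_n]<\infty$. Hence $\sum_n e_n<\infty$ for almost every script with $P_\theta(H)>0$. The condition on $w_n$ holds almost surely by the strong law. Thus the script is a $\theta$-herd with positive probability.

Under the further hypothesis, $E_y[P_{\theta'}(H)]>0$. The later outcomes have the same law in $\theta'$, so this gives the last claim. $\|$

From now on, fix a $\theta_0$-herd on $a^*$. For any $\delta>0$ we have $P(L_n\ne0)\le\tau_n+F(\delta)+e_n/\delta$. Since $F(0)=0$,
$$P(L_n\neq0)\to0.\tag{3}$$

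A sequence $k_1<\cdots<k_r$ is an *active path* if $L_{k_{i+1}}=k_i$ for all $i<r$. Let $\Lambda_r(N)$ be the event that some active path of $r$ individuals has $k_1\ge N$. The intersection $\bigcap_N\Lambda_r(N)$ is a tail event of the links, so it has probability zero or one.

Let $M\in\{1,2,\ldots,\infty\}$ be the supremum of those $r$ for which this probability is one. Then $P(\Lambda_r(N))=1$ for every $N$ and every finite $r\le M$. If $M<\infty$, then $P(\Lambda_{M+1}(N))\to0$.

**Lemma 2** *If $M<\infty$, then $P_\theta(H)>0$ for every state $\theta$.*

**Proof:** Let $\tilde P$ draw the signals before $N$ from state $\theta_0$ and the remaining signals from state $\theta$. Condition on all the $z_n$ and on the signals before $N$, at values for which $H_N$ occurs and $\Lambda_{M+1}(N)$ does not. Each choice then depends on at most $M$ of the remaining signals.

We have $x(\theta_0)\ge\kappa x(\theta)$. So a $\theta$-signal can be turned into a $\theta_0$-signal by keeping it with probability $\kappa$ and otherwise redrawing it from a suitable distribution. Do this independently for all signals from $N$ onward. If anyone deviates under the original signals, the first such person still deviates with probability at least $\kappa^M$. Hence
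$$\tilde P(H_N\setminus H)\le P(\Lambda_{M+1}(N))+\kappa^{-M}P_{\theta_0}(H_N\setminus H).$$
The right side tends to zero, while $\tilde P(H_N)=P_{\theta_0}(H_N)\ge P_{\theta_0}(H)>0$. So $\tilde P(H)>0$ for large $N$. By Assumption 1(ii), $\tilde P$ and $P_\theta$ have the same null sets. $\|$

We record a consequence.

**(I)** *Under Assumption 3, if $M<\infty$ on every herd, the equilibrium is not long-run efficient.*

Indeed, take the project and the states $\theta,\theta'$ of Assumption 3. Efficiency requires choices to settle on that project in $\theta$. By Lemmas 1 and 2, they then do so with positive probability in $\theta'$, where it is not best.

**Proof of Proposition 1(iii):** If $F(c)=0$ with $c>0$, then on every herd $\sum_nP(L_n\ne0)\le\sum_n(\tau_n+e_n/c)<\infty$. So $M=1$, and (I) applies. $\|$

### A.2 The Value of Conversation in a Wrong Herd

Suppose now that $a^*$ is not best in $\theta_0$. Put $W(\theta)=w(\theta)P_\theta(H)$, so that $W(\theta_0)>0$. For $r\ge0$ and $x_1,\ldots,x_r\in X$, define
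$$\Phi_a(x_1,\ldots,x_r)=\sum_\theta W(\theta)\,[u(a^*,\theta)-u(a,\theta)]\prod_{i\le r}x_i(\theta),\qquad\Phi=\min_{a\ne a^*}\Phi_a .$$
Thus $\Phi<0$ means that the signals outweigh the limiting public evidence.

**Lemma 3** *$\Phi\ge0$ on $X^r$ for every finite $r\le M$. Moreover, $\Phi<0$ for some finite sequence, and so $M<\infty$.*

**Proof:** Let $1\le r\le M$. The case $r=0$ follows by integrating the case $r=1$ against $\nu$.

We use the Hoeffding decomposition (see Efron and Stein (1981)). A square-integrable function $G$ of independent variables $L_1,L_2,\ldots$ is an orthogonal sum $\sum_JG_J$ over finite index sets, with $E[G\mid (L_k)_{k\in J}]=\sum_{J'\subseteq J}G_{J'}$. (The countable case follows from the finite one by $L^2$ martingale convergence.) By Cauchy–Schwarz, the square of this conditional expectation is at most $2^{|J|}\sum_{J'}G_{J'}^2$. Therefore
$$E\Big[\sup_{|J|\le r}E[G\mid (L_k)_{k\in J}]^2\Big]\le2^rE[G^2].$$

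Take $G=\sum_\theta P_\theta(H_N\setminus H\mid L_1,L_2,\ldots)$. It is bounded by $|\Theta|$, and its mean tends to zero as $N\to\infty$. Fix $\delta>0$. For large $N$, the supremum above is at most $\delta^2$ with positive probability. Also $\Lambda_r(N)$ has probability one, and there are countably many paths. So there is a sequence $N\le k_1<\cdots<k_r$ such that the event $D$ that it is active satisfies
$$P(D)>0,\qquad P_\theta(H_N\setminus H\mid D)\le\delta\quad\text{for all }\theta.$$

Let $U_1,\ldots,U_r$ be open in $X$, and let $D'=D\cap\{x_{k_i}\in U_i\text{ for all }i\}$. Individual $k=k_r$ knows whether $D'$ has occurred. He chooses $a^*$ only when it is optimal, so for every $a$,
$$\sum_\theta w_k(\theta)P_\theta(D'\cap H_{k+1})[u(a^*,\theta)-u(a,\theta)]\ge0.$$
Since $D'$ is independent of $H_N$,
$$\Big|\frac{P_\theta(D'\cap H_{k+1})}{P(D)}-P_\theta(H_N)\prod_i\int_{U_i}x(\theta)\,\nu(dx)\Big|\le\delta .$$
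Let $N\to\infty$ and then $\delta\to0$. The $\nu^r$-integral of $\Phi_a$ over $U_1\times\cdots\times U_r$ is nonnegative. By continuity, $\Phi_a\ge0$ on $X^r$.

Finally, for signals drawn in state $\theta_0$, the ratio $\prod_{i\le r}x_i(\theta)/x_i(\theta_0)$ tends to zero almost surely for each $\theta\ne\theta_0$. Since $W(\theta_0)>0$ and $a^*$ is not best in $\theta_0$, $\Phi$ is eventually negative. $\|$

**Lemma 4** *There are $m\ge M$ and $\hat x_1,\ldots,\hat x_{m+1}\in X$ such that $\Phi(\hat x_1,\ldots,\hat x_{m+1})<0$, while $\Phi>0$ on $\{\hat x_1\}\times X^{r-1}$ for $1\le r\le m$.*

**Proof:** *Under Assumption 2(a).* Let $m+1$ be the least length of a sequence with $\Phi<0$. By Lemma 3, $m\ge M$. Fix such a sequence. The first coordinates that preserve the strict inequality form a set of positive $\nu$-measure. The boundary of the convex hull of $X$ is Lebesgue-null in the simplex, so we may take $\hat x_1$ in the interior of that hull.

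Fix $a\ne a^*$, $r\le m$ and $x_2,\ldots,x_r\in X$. The function $\Phi_a(\cdot,x_2,\ldots,x_r)$ is linear and is nonnegative on the hull. It is not identically zero, since its coefficient at $\theta_0$ is nonzero. It is therefore positive at the interior point $\hat x_1$.

*Under Assumption 2(b).* Lemma 3 with $r=0$ shows that $W$ is supported on $\theta_0$ and one other state $\theta_1$, in which $a^*$ is best. Let $\xi(x)=\log[x(\theta_1)/x(\theta_0)]$, with minimum $-b<0$ on $X$. For some constant $\ell$, $\Phi$ has the sign of $\ell+\sum_i\xi(x_i)$. Lemma 3 gives $\ell\ge Mb$.

The values of $\xi$ include $-b$ and are not all multiples of $b$. So we can choose $\hat x_1$ with $\ell+\xi(\hat x_1)$ not a multiple of $b$. Define the integer $m$ by
$$(m-1)b<\ell+\xi(\hat x_1)<mb.$$
Since $\ell+\xi(\hat x_1)\ge(M-1)b$, we have $m\ge M$. Taking $\hat x_2,\ldots,\hat x_{m+1}$ to minimize $\xi$ gives both conclusions. $\|$

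By continuity and compactness, there are $\gamma>0$, a project $\hat a$, and neighborhoods $U_i$ of $\hat x_i$ in $X$ such that
$$\Phi\ge2\gamma\ \text{ on }U_1\times X^{r-1}\quad(1\le r\le m),\qquad\Phi_{\hat a}\le-2\gamma\ \text{ on }U_1\times\cdots\times U_{m+1}.\tag{4}$$
Set $\lambda=\gamma/(3m)$.

We next measure how far a person's information travels, or might be suspected to travel. Everyone has *rank* 0, and $T_0$ is the set of all individuals. For $s\ge1$, define recursively:

* $R_s(k)$ is the event that some $n$ with $L_n=k$ has rank $s-1$.
* $T_s=\{k:P(R_s(k))>\lambda\}$. This set is deterministic.
* Individual $k$ has rank $s$ if $R_s(k)$ occurs or $k\in T_s$.

By induction, $R_s(k)$ depends only on the links of individuals after $k$, rank $s$ implies rank $s-1$, and $T_s\subseteq T_{s-1}$.

Call a sequence $k_1<\cdots<k_r$ *quiet* if $r\le m$ and $k_i\notin T_{m-i+1}$ for each $i$. Let $Q_j(N)$ be the event that $C_j$ is a quiet sequence of exactly $m$ individuals, all at least $N$.

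**Lemma 5** *For every large $N$ there is a $j$ with $P(Q_j(N))>0$.*

**Proof:** For $0\le s\le M$, let $B_s$ be the event that some active path of $M+1-s$ individuals, all at least $N$, ends in a person of rank $s$. Thus $B_0=\Lambda_{M+1}(N)$, and $B_M$ is the event that someone from $N$ onward has rank $M$.

Suppose that $B_s$ occurs and $B_{s-1}$ does not. Let $k$ be the last member of a path witnessing $B_s$. Then $R_s(k)$ fails, since otherwise the path would extend to a witness of $B_{s-1}$. So $k\in T_s$, and
$$P(B_{s-1}\mid L_1,\ldots,L_k)\ge P(R_s(k))>\lambda.$$
Doob's maximal inequality now gives $P(B_s)\le(1+1/\lambda)P(B_{s-1})$. Hence $P(B_M)<1$ for large $N$. In particular, $T_M$ has no member from $N$ onward.

With positive probability, $B_M$ fails and $\Lambda_M(N+m)$ occurs. So some fixed sequence $N+m\le k_1<\cdots<k_M$ has positive probability of being active while $B_M$ fails. It satisfies $k_i\notin T_{M-i+1}$ for every $i$, since otherwise $k_1$ would have rank $M$.

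Put the $m-M$ individuals who immediately precede $k_1$ at the front of this sequence. None of them is in $T_M$, so the resulting sequence is quiet. Each added link has positive probability, because
$$P(L_n=n-1)>0\quad\text{for all }n\ge2.\tag{5}$$
By (3), the first member is silent with positive probability. Links are independent, so this sequence is the chain of $j=k_M$ with positive probability. $\|$

Let $v_{nj}$ be the gain in $n$'s expected project payoff, at $h_n$, from talking to $j$ rather than staying silent. A nongregarious individual pays for a conversation whenever $c_n<v_{nj}$ for some $j\in S_n$.

**Lemma 6** *There is a $\rho>0$ such that, for every large $N$,*
$$v_{nj}\ge\rho\,P(Q_j(N))\quad\text{for all }n>j\ge N.$$

**Proof:** Take $N$ so large that $P_\theta(H_N\setminus H)\le\gamma/3$ for all $\theta$, and $\sum_\theta|w_t(\theta)-w(\theta)|\le\gamma/3$ for all $t\ge N$. Call an individual *sheltered* if his chain is quiet and its first member is at least $N$ and has a signal in $U_1$.

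*Step 1.* Let $t\ge N$, and suppose that almost surely, in every state, no sheltered individual before $t$ deviates. We claim that for every $j$, almost surely on the event that $j$ is sheltered,
$$\sum_\theta\big|w_t(\theta)P_\theta(H_t\mid I_j)-W(\theta)\big|\le\gamma.\tag{6}$$

Condition on $I_j$, and write $C=(k_1,\ldots,k_r)$ for his chain. Every member of $C$ is sheltered. So on $H_N\setminus H_t$ some unsheltered individual $d\ge N$ outside $C$ deviates. There are two cases.

First, $C_d$ may be disjoint from $C$. Consider the event that $H_N$ occurs and someone from $N$ onward, with a chain disjoint from $C$, deviates. It depends only on coordinates outside $C$, and it is contained in $H_N\setminus H$. Its conditional probability is thus at most $\gamma/3$.

Second, $C_d$ may consist of $k_1,\ldots,k_i$ followed by a branch of individuals outside $C$. Since $d$ is unsheltered, $C_d$ is not quiet. So for some $p$ with $i<p\le m+1$, its $p$th member lies in $T_{m-p+1}$. (If $C_d$ has more than $m$ members, take $p=m+1$.) Working back along the branch shows that $R_{m-i+1}(k_i)$ occurs. The existence of such a branch from $k_i$ depends only on links outside $C$. Its conditional probability is therefore at most $P(R_{m-i+1}(k_i))$, which is at most $\lambda$ because $C$ is quiet. Summing over $i$ gives at most $m\lambda=\gamma/3$.

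Since $P_\theta(H_N\mid I_j)=P_\theta(H_N)$ when $j$ is sheltered, we conclude that
$$P_\theta(H_N)-2\gamma/3\le P_\theta(H_t\mid I_j)\le P_\theta(H_N).$$
Hence $|P_\theta(H_t\mid I_j)-P_\theta(H)|\le2\gamma/3$, and (6) follows.

*Step 2.* The hypothesis of Step 1 is vacuous for $t=N$. Suppose it holds for $t$, and apply (6) with $j=t$. Likelihoods and payoff differences are at most 1 in absolute value. So by (4), if $t$ is sheltered, the weights (2) give $a^*$ an advantage of at least $\gamma$ over every other project. In particular the weights are not all zero, so Bayes' rule applies and he chooses $a^*$ almost surely. This is true in every state, because the laws of $I_t$ are equivalent across states. By induction, (6) holds for all $t\ge N$.

*Step 3.* Let $O_n\subseteq U_{m+1}$ be the set of signals at which $a^*$ is optimal for a silent Individual $n$. Then
$$P_{\theta_0}(H_n\setminus H_{n+1})\ge P_{\theta_0}(H)\,P(L_n=0)\,\kappa\,\nu(U_{m+1}\setminus O_n).$$
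The left side tends to zero. By (3), we may therefore take $N$ so large that $\nu(O_n)\ge\nu(U_{m+1})/2$ for $n\ge N$.

After talking to $j$, Individual $n$ could follow an optimal rule for a silent individual that selects $a^*$ on $O_n$, with one exception. He switches to $\hat a$ when $Q_j(N)$ occurs, the signals along $C_j$ lie in $U_1\times\cdots\times U_m$, and $x_n\in O_n$.

On this event $j$ is sheltered. By (4) and (6), the weights (2) give $\hat a$ an advantage of at least $\gamma$ over $a^*$. To obtain the expected gain, integrate this advantage over the $z$'s and over the $m+1$ signals against $\nu$, and divide by $\sum_\theta w_n(\theta)P_\theta(H_n)\le1$. This proves the lemma with $\rho=\frac\gamma2\prod_{i\le m+1}\nu(U_i)$. $\|$

### A.3 The Main Results

If an equilibrium is not long-run efficient, then Proposition 1(ii) and Lemma 1 provide a $\theta_0$-herd on a project that is not best in $\theta_0$. To prove efficiency it suffices to rule out such a herd.

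**Proof of Proposition 2:** The second conclusion is Proposition 1(iii). For the first, take a wrong herd. By Lemmas 5 and 6, there are $j$ and $v>0$ with $v_{nj}\ge v$ for all $n>j$. Hence
$$e_n\ge(1-\tau_n)\,\pi_{nj}\int_{(0,v)}c\,dF(c).$$
The integral is positive, $\tau_n\to0$, and $\sum_n\pi_{nj}=\infty$. So $\sum_ne_n=\infty$, a contradiction. $\|$

**Proof of Proposition 3:** Let $K=\sum_d\phi(d)$. Every row sum and column sum of $(\pi_{nj})$ is at most $K$.

*Suppose (1) holds,* and take a wrong herd. For any $\delta>0$,
$$P(R_1(j))\le\sum_{n>j}P(L_n=j)\le\tau_{j+1}+KF(\delta)+\frac1\delta\sum_{n>j}e_n .$$
So $P(R_1(j))\to0$, and $T_1$ is finite. Because the network is fading, there are $d\ge1$ and $\sigma>0$ such that, for all large $n$, $S_n$ is a nonempty subset of $[n-d,n-1]$ with probability at least $\sigma$.

Choose $N>d$ so large that Lemma 6 applies and that, for all $n\ge N$, the preceding bound holds, $n\notin T_1$, $\tau_n\le1/2$ and $P(L_n=0)\ge1/2$. Every sequence of $m$ individuals from $N$ onward is then quiet.

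Let $q_n=P(n-d\le L_n\le n-1)$, which is positive by (5). Suppose that $n\ge N+md$ and that $q_k\ge\zeta$ for all $N\le k<n$, where $0<\zeta<1$. Start from any $j\in[n-d,n-1]$. With probability at least $\zeta^{m-1}/2$, his chain takes $m-1$ backward steps of length at most $d$ and then stops. So $P(Q_j(N))\ge\zeta^m/2$. Lemma 6 gives $v_{nj}\ge\rho\zeta^m/2$ for all these $j$, and hence
$$q_n\ge\frac\sigma2F\Big(\frac{\rho\zeta^m}4\Big).$$

By (1) with $\beta=1/m$, the right side is at least $\zeta$ for some arbitrarily small values of $\zeta$. Choose such a value below $q_N,\ldots,q_{N+md-1}$. By induction, $q_n\ge\zeta$ for all $n\ge N$. This contradicts (3).

*Suppose (1) fails.* Then $F(c)\le\alpha c^\beta$ for all $c>0$ and some $\alpha,\beta>0$. Take any herd. Let $q_{nj}$ be the probability that $n$ pays to talk to $j$, conditional on $j\in S_n$, with $q_{nj}=0$ if $\pi_{nj}=0$.

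Conditional on $j\in S_n$, the cost still has distribution $F$. It is at most $(q_{nj}/2\alpha)^{1/\beta}$ with probability at most $q_{nj}/2$. Therefore
$$e_n\ge\sum_j\pi_{nj}\,\frac{q_{nj}}2\Big(\frac{q_{nj}}{2\alpha}\Big)^{1/\beta}.$$
Fix an integer $r\ge1+1/\beta$. It follows that $\sum_{n,j}\pi_{nj}q_{nj}^r<\infty$.

The expected number of active paths made of $r$ paid links is
$$\sum_{k_0<\cdots<k_r}\ \prod_{i=1}^r\pi_{k_ik_{i-1}}q_{k_ik_{i-1}}\ \le\ \frac1r\sum_{l=1}^r\ \sum_{k_0<\cdots<k_r}q_{k_lk_{l-1}}^r\prod_{i=1}^r\pi_{k_ik_{i-1}}\ \le\ K^{r-1}\sum_{n,j}\pi_{nj}q_{nj}^r .$$
The first inequality compares geometric and arithmetic means. The second sums outward from the $l$th link, using the row and column bounds.

So there are almost surely finitely many such paths, and also finitely many gregarious individuals. Thus $M\le r$ on every herd, and (I) applies. $\|$

**Proof of the Corollary:** If $\sum_d\phi(d)=\infty$, the network is lasting. Otherwise, choose $d$ with $\phi(d)>0$. Then $\Pr(S_n\ne\emptyset)\ge\phi(d)$ for $n>d$, so the network is fading. $\|$

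**Proof of Proposition 4:** Assumptions 2(b) and 3 hold. The positivity of $\tau_n$ was used only for (5), and only in cases where $F(c)>0$ for all $c>0$. It suffices to prove (5) under that condition.

Let $\xi_i$ be $i$'s private log-likelihood ratio. A person who knows all of the first $n$ signals learns nothing more about the state from the first $n-1$ actions. He strictly prefers one project if $\xi_1+\cdots+\xi_n$ exceeds a threshold $t$, and the other if it is below $t$. The support of $\xi_i$ has both $0$ and $t$ in its interior. Choose $\delta>0$ so that it contains $(-2\delta,2\delta)$ and $(t-\delta,t+\delta)$.

Let $J_i$ be whichever of $(t,t+\delta)$ and $(t-\delta,t)$ favors the scripted action $a_i$. Let $D_n$ be the event that $L_i=i-1$ and $\xi_1+\cdots+\xi_i\in J_i$ for all $i\le n$. On $D_n$ each of the first $n$ individuals knows all earlier signals, so they almost surely follow the script.

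We show by induction that $D_n$ has positive probability, and that on $D_n$ the $n$th partial sum falls in each open subinterval of $J_n$ with positive probability. This is clear for $n=1$. Suppose it holds for $n-1$, and say that $J_{n-1}=(t,t+\delta)$; the other case is symmetric.

For each $\xi_n\in(-\delta,0)$, the $n$th partial sum falls strictly on either side of $t$ with positive probability on $D_{n-1}$. Whichever project a silent Individual $n$ chooses at such a signal, talking to $n-1$ sometimes shows that the other is strictly better. So $v_{n,n-1}>0$.

With positive probability, $S_n=\{n-1\}$ and $c_n<v_{n,n-1}$. Hence $P(L_n=n-1)>0$. Increments in $(-2\delta,2\delta)$ lead from any point of $J_{n-1}$ into any open subinterval of $J_n$. This completes the induction and proves (5). $\|$
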